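# Agglomerative Clustering Aggregation Is a Constant-Factor Approximation

Claude

*Autonomous unpublished manuscript*

We study the following question: how far from optimal can average linkage be when it is used to aggregate clusterings? The method repeatedly merges the two groups of objects that the input clusterings separate least often on average, and stops when no merge reduces the number of disagreements. Gionis, Mannila, and Tsaparas bounded its approximation ratio by $m-1$, where $m$ is the number of input clusterings. We prove that the ratio is at most $3+2\sqrt2<5.83$ for every $m$, and more generally for correlation clustering with the triangle inequality. The same output is within a constant factor of optimal for every symmetric norm of the costs of the individual objects. When wrongly joining and wrongly separating a pair have different prices, we determine the ratio up to a constant factor for all prices. We also give a lower bound of $7/4$ for metric inputs, and we show that the furthest-first and local-search heuristics have unbounded ratios.

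Categories and Subject Descriptors: H.2.8 [**Database Management**]: Database Applications—*Data mining*; F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Clustering aggregation, Correlation clustering, Average linkage

## 1. INTRODUCTION

Several clusterings of the same objects often have to be summarized by a single one. In the formulation of Gionis et al. [2007], the summary should minimize the number of *disagreements*, that is, the number of times it joins a pair of objects that an input clustering separates, or vice versa. Let $X_{uv}$ be the fraction of the $m$ input clusterings that separate $u$ and $v$. After dividing by $m$, joining the pair costs $X_{uv}$ and separating it costs $1-X_{uv}$.

A common way to compute a summary is to run average linkage on the distances $X_{uv}$ and stop at height $1/2$. Gionis et al. call this algorithm AGGLOMERATIVE. It is deterministic, it has no parameters, and it performs well in their experiments. However, their bound on its approximation ratio is $m-1$, which says little when hundreds of clusterings are aggregated. We know of no later improvement. In this paper we ask whether the algorithm really deteriorates as $m$ grows.

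| | 3 copies | 2 copies | 2 copies |
|---|---|---|---|
| $v_1,v_2,v_3,v_4$ | 1 | 1 | 1 |
| $v_5$ | 2 | 1 | 1 |
| $v_6$ | 2 | 2 | 1 |

Fig. 1. Seven input clusterings of six objects. The entries are cluster labels.

Figure 1 illustrates what can go wrong. The algorithm forms $Q=\{v_1,\dots,v_4\}$ and then merges $v_5$ and $v_6$, which are at distance $2/7$. Their distances from $Q$ are $3/7$ and $5/7$. From now on the algorithm sees only the average $4/7$, so it stops, with 26 disagreements. The clustering $\{Q\cup\{v_5\},\{v_6\}\}$ has 25.

The loss here is small because the averaged distances are close to $1/2$. It would be large if an average near $1/2$ concealed distances near $0$ and $1$. The algorithm would then pay about $1/2$ per pair, while another clustering might pay almost nothing. Our main technical result is that this never happens between clusters built by average linkage.

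We obtain the following results.

—AGGLOMERATIVE has approximation ratio at most $3+2\sqrt2$ whenever the distances obey the triangle inequality (Theorem 2). The guarantee holds even against the lower bound $\sum\min\{X_{uv},1-X_{uv}\}$.

—Suppose that wrongly separating a pair has price $\lambda$ and wrongly joining it has price $1-\lambda$. Stopping the same sequence of merges at height $\lambda$ gives ratio at most $3+2\sqrt2$ for all $\lambda\le1/2$. For $\lambda>1/2$ the ratio is $\Theta(1/(1-\lambda))$ (Theorems 2 and 5).

—The output of AGGLOMERATIVE is a constant-factor approximation simultaneously for all symmetric norms of the vector of per-object costs, including the cost of the worst-off object (Theorem 3).

—The ratio of AGGLOMERATIVE is at least $7/4$, and at least $13/8$ on instances that come from clusterings (Theorem 4). The other two parameter-free correlation clustering heuristics of Gionis et al., FURTHEST and LOCALSEARCH, have ratio $\Omega(m)$ (Theorem 6).

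Section 2 describes settings in which these results apply. Sections 3 and 4 define the problems and the algorithms, and Section 5 contains the proofs. We discuss related work in Section 6 and conclude in Section 7.

## 2. APPLICATIONS OF THE GUARANTEES

**Ensembles and categorical data:** Agglomerative methods are a standard way to combine many runs of a randomized clustering algorithm [Fern and Brodley 2003; Fred and Jain 2005]. They also cluster categorical data, if each attribute is read as a clustering [Gionis et al. 2007]. Our guarantee does not weaken as runs or attributes are added.

**Missing values:** In the model of Gionis et al., an attribute that is missing for $u$ or $v$ joins the pair with probability $p$. For $p\le1/2$ the expected distances obey the triangle inequality, so our upper bounds apply.

**Bayesian clustering:** If $X_{uv}$ is the posterior probability that $u$ and $v$ are separated, then the objective with prices $\lambda$ and $1-\lambda$ is the expected loss of Binder [1978]. Cutting the average-linkage tree is an established heuristic for minimizing it [Fritsch and Ickstadt 2009]. Here $m$ is the number of posterior samples, and it is typically very large.

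## 3. DESCRIPTION OF THE FRAMEWORK

An *instance* is a finite set $V$ with symmetric distances $X_{uv}\in[0,1]$ such that $X_{uu}=0$ and $X_{uw}\le X_{uv}+X_{vw}$. Distinct objects may be at distance zero. It is an *aggregation instance* if $X_{uv}$ is the fraction of some list of clusterings that separate $u$ and $v$. Such fractions always obey the triangle inequality. We write $\mathcal C(v)$ for the cluster that contains $v$ in a clustering $\mathcal C$.

PROBLEM 1 (CORRELATION CLUSTERING WITH PRICE $\lambda$). *Given an instance and $\lambda\in(0,1)$, find a clustering $\mathcal C$ that minimizes*

$$d_\lambda(\mathcal C)=(1-\lambda)\sum_{\{u,v\}:\ \mathcal C(u)=\mathcal C(v)}X_{uv}\;+\;\lambda\sum_{\{u,v\}:\ \mathcal C(u)\ne\mathcal C(v)}(1-X_{uv}).$$

The objective of Gionis et al. is $d=2d_{1/2}$. When no price is mentioned, we mean this objective. We also consider how it is distributed among the objects. The *cost of object $v$* is

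$$c_{\mathcal C}(v)=\sum_{u\in\mathcal C(v)}X_{uv}+\sum_{u\notin\mathcal C(v)}(1-X_{uv}).$$

A norm is *symmetric* if it is invariant under permuting the coordinates and changing their signs.

PROBLEM 2 (CORRELATION CLUSTERING IN A NORM). *Given an instance and a symmetric norm on $\mathbb R^V$, find a clustering $\mathcal C$ that minimizes $\|c_{\mathcal C}\|$.*

Define

$$\varphi_\lambda(x)=\min\{(1-\lambda)x,\ \lambda(1-x)\},\qquad \varphi(x)=\min\{x,1-x\},\qquad \ell(v)=\sum_{u\in V}\varphi(X_{uv}).$$

Every pair pays at least the cheaper of its two possible costs, which gives the following lower bounds.

OBSERVATION 1. *Every clustering $\mathcal C$ satisfies $d_\lambda(\mathcal C)\ge\sum_{\{u,v\}}\varphi_\lambda(X_{uv})$, and $c_{\mathcal C}(v)\ge\ell(v)$ for all $v$.*

We write $\langle f\rangle_S$ for the average of a function $f$ over a set $S$, and $X(S,T)$ for the average of $X_{uv}$ over $S\times T$. We abbreviate $X(\{u\},T)$ to $X(u,T)$.

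## 4. ALGORITHMS

We recall three algorithms of Gionis et al. [2007].

**The AGGLOMERATIVE algorithm:** Average linkage starts from singletons and repeatedly merges two clusters $S_1,S_2$ that minimize $X(S_1,S_2)$, breaking ties arbitrarily. This value is the *height* of the merge, and $S_1,S_2$ are the *children* of $S_1\cup S_2$. With price $\lambda$, AGGLOMERATIVE outputs the first clustering in which no two clusters have average distance less than $\lambda$.

For the analysis we let the merges continue until one cluster remains. A *node* is a set that is a cluster at some moment of this run. The merges *inside* a node are all the merges used to build it, including the last one. A *block* is a pair $(S,T)$ of distinct nodes that are clusters at the same moment. We let $h(S,T)$ be the largest height of a merge inside $S$ or $T$, and zero if both are singletons.

OBSERVATION 2. *Let $(S,T)$ be a block in which $S$ was formed after $T$, from children $S_1$ and $S_2$. Then for $i=1,2$ the pair $(S_i,T)$ is a block, and*

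$$h(S_i,T)\le h(S,T)\le X(S_i,T).$$

*Consequently, every block satisfies $h(S,T)\le X(S,T)$.*

PROOF. The distance from a new cluster to any other cluster is a weighted average of two earlier distances. Hence the smallest distance between clusters never decreases, and $h(S,T)=X(S_1,S_2)$. Just before $S$ was formed, $S_1$, $S_2$ and $T$ were all clusters, and $X(S_1,S_2)$ was the smallest distance. This gives the inequalities. The last claim follows by averaging over $i$, and it is trivial for two singletons. □

**The FURTHEST algorithm:** The initial clustering is $\{V\}$. The two objects furthest apart become centers, and every other object joins its nearest center. Further centers are added in furthest-first order. As soon as a step fails to reduce the cost, the preceding clustering is returned.

**The LOCALSEARCH algorithm:** Starting from any clustering, single objects are moved to another cluster, or to a new singleton, for as long as some move reduces the cost.

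## 5. THEORETICAL ANALYSIS

The *approximation ratio* of an algorithm is the supremum, over all instances, of its cost divided by the optimal cost.

### 5.1 The AGGLOMERATIVE algorithm

Until the end of the proof of Theorem 1 we fix $\lambda\in(0,1/2]$. We work with the normalized function

$$\tau(x)=\frac{\varphi_\lambda(x)}{\lambda(1-\lambda)}=\min\Big\{\frac x\lambda,\ \frac{1-x}{1-\lambda}\Big\}.$$

It is affine on $[0,\lambda]$ and on $[\lambda,1]$. Since $\lambda\le1/2$,

$$1-\frac{|x-\lambda|}{\lambda}\le\tau(x)\le1.\tag{1}$$

For a block $(S,T)$, let $\Phi(S,T)$ be the average of $\tau(X_{uv})$ over $S\times T$. Jensen's inequality gives $\Phi(S,T)\le\tau(X(S,T))$. We will prove the reverse inequality, up to a constant factor.

The plan is to undo the merges one at a time. If the two resulting averages lie on the same side of $\lambda$, nothing is lost, because $\tau$ is affine there. If they lie on opposite sides and the merge is low, we show directly that many distances are near $\lambda$. High merges are handled by Observation 2, which keeps both averages away from zero.

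Call a function $f$ with values in $[0,1]$ *$h$-smooth* on a node $S$ if, for every merge of two clusters $S',S''$ inside $S$, the average of $|f(u)-f(v)|$ over $S'\times S''$ is at most $h$.

LEMMA 1. *Let $f$ be $h$-smooth on a node with children $S_1,S_2$, and suppose that $\lambda$ lies between $\langle f\rangle_{S_1}$ and $\langle f\rangle_{S_2}$. Then $\langle\tau\circ f\rangle_{S_i}\ge1-h/\lambda$ for $i=1,2$.*

PROOF. By symmetry, take $i=1$. Every pair of distinct objects of $S_1$ is brought together by exactly one merge inside $S_1$. Hence the average of $|f(u)-f(v)|$ over $S_1\times S_1$ is at most $h$. The same bound holds over $S_1\times S_2$ by assumption. By Jensen's inequality, the function

$$t\mapsto\big\langle\,|f-t|\,\big\rangle_{S_1}$$

is at most $h$ at $t=\langle f\rangle_{S_1}$ and at $t=\langle f\rangle_{S_2}$. This function is convex, so it is also at most $h$ at $t=\lambda$. Now apply (1). □

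LEMMA 2. *If $f$ is $h$-smooth on a node $S$ and $0\le h\le\lambda$, then*

$$\langle\tau\circ f\rangle_S\ge(1-h/\lambda)\,\tau(\langle f\rangle_S).$$

PROOF. We use induction on $|S|$. The claim is clear for a singleton. Otherwise, let $S_1,S_2$ be the children of $S$. If $\lambda$ lies between $\langle f\rangle_{S_1}$ and $\langle f\rangle_{S_2}$, the claim follows from Lemma 1 and $\tau\le1$. If it does not, then $\tau$ is affine between these two values, and we average the inequalities for the children. □

LEMMA 3. *Let $(S,T)$ be a block in which $S$ was formed after $T$, from children $S_1,S_2$. Suppose that all merges inside $S$ and $T$ have height at most $h\le\lambda$, and that $\lambda$ lies between $X(S_1,T)$ and $X(S_2,T)$. Then $\Phi(S_i,T)\ge(1-h/\lambda)^2$ for $i=1,2$.*

PROOF. By the triangle inequality, $v\mapsto X_{uv}$ is $h$-smooth on $T$ for every $u$, and $f(u)=X(u,T)$ is $h$-smooth on $S$. We apply Lemma 2 on $T$ for each $u\in S_i$, and then Lemma 1 to $f$:

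$$\Phi(S_i,T)\ge(1-h/\lambda)\,\langle\tau\circ f\rangle_{S_i}\ge(1-h/\lambda)^2.\qquad\square$$

We can now prove the main inequality. Let

$$\rho(\lambda)=\Big(1+\frac1{\sqrt{1-\lambda}}\Big)^2.$$

As $\lambda$ goes from $0$ to $1/2$, this increases from $4$ to $3+2\sqrt2$.

THEOREM 1. *For every $\lambda\in(0,1/2]$ and every block $(S,T)$,*

$$|S||T|\,\varphi_\lambda\big(X(S,T)\big)\le\rho(\lambda)\sum_{u\in S,\ v\in T}\varphi_\lambda(X_{uv}).$$

PROOF. Let $a^*=1/(1+\sqrt{1-\lambda})$, so that

$$(1-a^*)^2=(1-\lambda)(a^*)^2=1/\rho(\lambda).$$

We have to show that $\Phi(S,T)\ge(1-a^*)^2\,\tau(X(S,T))$. We prove a stronger bound that depends on $h(S,T)$.

**A family of lower bounds:** For $a\in[0,a^*]$ define the affine functions

$$L_a(x)=a^2+(1-2a)\frac x\lambda,\qquad R_a(x)=(1-a)^2\,\frac{1-x}{1-\lambda}.$$

Both equal $(1-a)^2$ at $x=\lambda$. Let $G_a$ be equal to $L_a$ on $[0,\lambda]$ and to $R_a$ on $[\lambda,1]$. Then $G_0=\tau$. We need two properties of this family.

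*(i) $G_a\le L_a$ on $[0,1]$, and $G_{a^*}=R_{a^*}$ on $[0,1]$.* Indeed, $L_a-R_a$ is affine and vanishes at $\lambda$. Its value at $1$ is $\big((1-a)^2-(1-\lambda)a^2\big)/\lambda$, which is nonnegative for $a\le a^*$ and zero for $a=a^*$.

*(ii) If $a\le b\le a^*$ and $x\ge b\lambda$, then $G_a(x)\ge G_b(x)$.* Clearly $R_a(x)\ge R_b(x)$. Moreover, $L_a(x)-L_b(x)=(b-a)(2x/\lambda-a-b)\ge0$.

**The induction:** We claim that every block satisfies

$$\Phi(S,T)\ge G_a\big(X(S,T)\big),\qquad\text{where }a=\min\{h(S,T)/\lambda,\ a^*\}.\tag{2}$$

We use induction on $|S|+|T|$. For two singletons we have $a=0$, and (2) is an equality. Otherwise, assume that $S$ was formed after $T$, from children $S_1,S_2$. Write $x=X(S,T)$, $x_i=X(S_i,T)$ and $\Phi_i=\Phi(S_i,T)$. Then $x$ and $\Phi(S,T)$ are the averages of the $x_i$ and of the $\Phi_i$, with the same weights $|S_i|/|S|$.

Observation 2 gives $h(S_i,T)\le h(S,T)$ and $x_i\ge a\lambda$. By the induction hypothesis and (ii),

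$$\Phi_i\ge G_a(x_i)\qquad(i=1,2).\tag{3}$$

If $G_a$ is affine between $x_1$ and $x_2$, averaging (3) proves (2). By (i), this covers the case $a=a^*$. We may therefore assume that $a=h(S,T)/\lambda<a^*$ and that $x_1<\lambda<x_2$. Lemma 3 then gives

$$\Phi_i\ge(1-a)^2=L_a(\lambda)\qquad(i=1,2).\tag{4}$$

There are two cases.

—If $a\le1/2$, then $G_a$ attains its maximum $(1-a)^2$ at $\lambda$. Thus (4) implies (2).

—If $a>1/2$, then $L_a$ is decreasing, so (4) gives $\Phi_2\ge L_a(x_2)$. Also, (3) gives $\Phi_1\ge L_a(x_1)$. Averaging and using (i), we get $\Phi(S,T)\ge L_a(x)\ge G_a(x)$.

**Removing the height:** Let $x=X(S,T)$ and $b=\min\{x/\lambda,a^*\}$. Since $h(S,T)\le x$, inequality (2) and property (ii) give $\Phi(S,T)\ge G_b(x)$. If $b=a^*$, then

$$G_b(x)=R_{a^*}(x)\ge(1-a^*)^2\,\tau(x).$$

Otherwise $\tau(x)=x/\lambda=b$, and $G_b(x)=b(1-b)\ge(1-a^*)\,\tau(x)$. In both cases the required bound follows. □

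THEOREM 2. *Let $\mathcal A$ be the output of AGGLOMERATIVE with price $\lambda$. Then*

$$d_\lambda(\mathcal A)\le R_\lambda^{\max}\sum_{\{u,v\}}\varphi_\lambda(X_{uv}),\qquad\text{where}\quad R_\lambda^{\max}=\begin{cases}\rho(\lambda)&\text{if }\lambda\le1/2,\\[2pt](3+2\sqrt2)\,\dfrac{\lambda}{1-\lambda}&\text{if }\lambda>1/2.\end{cases}$$

*In particular, the approximation ratio for the objective $d$ is at most $3+2\sqrt2$.*

PROOF. Consider the blocks that the algorithm merges, together with the blocks formed by two output clusters. Every pair of distinct objects is split between the two sides of exactly one of these blocks.

A merged block has $X(S,T)<\lambda$ and costs $|S||T|(1-\lambda)X(S,T)$. A block of two output clusters has $X(S,T)\ge\lambda$ and costs $|S||T|\lambda(1-X(S,T))$. In both cases the cost is $|S||T|\varphi_\lambda(X(S,T))$.

For $\lambda\le1/2$ we sum Theorem 1 over these blocks. For $\lambda>1/2$ we use $(1-\lambda)\varphi\le\varphi_\lambda\le\lambda\varphi$ and apply Theorem 1 with price $1/2$. This is allowed because the theorem holds for every block of the complete run. The last statement follows from Observation 1. □

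The argument tolerates inexact merges. Let $\lambda\le1/2$ and $0\le\eta<\lambda(1-a^*)$. Suppose that each step may merge any two clusters whose distance is below $\lambda$ and within $\eta$ of the smallest distance. Redefine $h(S,T)$ as the smallest distance between clusters just before the later of $S,T$ was formed. The inequalities of Observation 2 still hold, and all merges inside $S$ and $T$ have height at most $h(S,T)+\eta$. In place of (4), Lemma 3 gives

$$\Phi_i\ge(1-a-\eta/\lambda)^2\ge\kappa(1-a)^2,\qquad\text{where }\kappa=\Big(1-\frac{\eta}{\lambda(1-a^*)}\Big)^2.$$

The same induction proves (2) with $\kappa G_a$ in place of $G_a$. For $\lambda=1/2$, the resulting ratio is $(\sqrt2-1-2\eta)^{-2}$.

### 5.2 The costs of individual objects

In this subsection $\lambda=1/2$, the output of AGGLOMERATIVE is $\mathcal A$, and $c=c_{\mathcal A}$.

One might hope that $c(v)=O(\ell(v))$ for every object, but this is false. Place $1$, $9$, $20$ and $N$ objects at the points $0$, $0.3$, $0.63$ and $1$ of the real line. After merging the coincident objects, the algorithm merges the four groups from left to right, at heights $0.3$, $0.36$ and $0.49$. The object $v$ at $0$ has $c(v)\ge N$, while $\ell(v)=10.1$.

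We will show that such objects can always be charged to other objects of the same cluster for which $\ell$ is large. For an object $z$, define

$$\mathrm{near}(z)=\{u:X_{zu}\le\tfrac1{20}\},\qquad\mathrm{far}(z)=\{u:X_{zu}\ge\tfrac{19}{20}\},\qquad\mathrm{core}(z)=\{u:X_{zu}\le\tfrac1{40}\}.$$

Let $\mathrm{mid}(z)$ consist of the objects that are neither near nor far. The definition of $\ell$ gives

$$|\mathrm{mid}(z)|\le20\,\ell(z),\qquad|\mathrm{near}(z)\setminus\mathrm{core}(z)|\le40\,\ell(z),\tag{5}$$

and the triangle inequality gives

$$\varphi(X_{uw})\ge\tfrac1{40}\qquad\text{for all }u\in\mathrm{mid}(z),\ w\in\mathrm{core}(z).\tag{6}$$

An output cluster $A$ is a *home* of $z$ if $|A\cap\mathrm{near}(z)|>400\,|A\cap\mathrm{mid}(z)|$. A home of $z$ need not contain $z$.

LEMMA 4. *Every object $z$ has at most one home. If $A$ is its home, then $|A\setminus\mathrm{near}(z)|\le71\,|A\cap\mathrm{mid}(z)|$.*

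PROOF. Write $\mu(S)=|S\cap\mathrm{mid}(z)|$. Let $g(u)$ be $\frac{10}9(X_{zu}-\frac1{20})$, truncated to $[0,1]$. Then $g=0$ on $\mathrm{near}(z)$ and $g=1$ on $\mathrm{far}(z)$. Furthermore,

$$|g(u)-g(v)|\le\tfrac{10}9X_{uv},\qquad X_{zu}\le\tfrac1{20}+g(u).$$

Let $\mathcal P$ be the clustering obtained after all merges of height less than $3/10$. The function $g$ is $\frac13$-smooth on every $S\in\mathcal P$. Also, $\varphi\circ g$ vanishes outside $\mathrm{mid}(z)$ and is at most $1/2$. Lemma 2 therefore gives

$$|S|\,\varphi(\langle g\rangle_S)\le\tfrac32\,\mu(S)\qquad(S\in\mathcal P).\tag{7}$$

Call $S\in\mathcal P$ *central* if $\langle g\rangle_S<1/10$. Two central clusters would satisfy $X(S,S')\le X(z,S)+X(z,S')<3/10$, so there is at most one. Every other cluster of $\mathcal P$ has $\varphi(\langle g\rangle_S)\ge(1-\langle g\rangle_S)/9$. By (7), any union $T$ of noncentral clusters satisfies

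$$|T\cap\mathrm{near}(z)|\le\sum_{u\in T}(1-g(u))\le14\,\mu(T).\tag{8}$$

Thus a home $A$ must contain the central cluster $A_0$, which proves uniqueness. Applying (8) to $A\setminus A_0$ also gives $|A_0|>386\,\mu(A)$.

Let $A_0\subset A_1\subset\dots\subset A_r=A$ be the nodes between $A_0$ and $A$, where $A_i$ has children $A_{i-1}$ and $T_i$. Each $T_i$ is a union of noncentral clusters. We show by induction that

$$\sum_{u\in A_i}g(u)\le70\,\mu(A_i).$$

For $i=0$ this follows from (7). If it holds for $i-1$, then $\langle g\rangle_{A_{i-1}}\le70\mu(A)/|A_0|<1/5$. Since $X(A_{i-1},T_i)<1/2$, we get $\langle g\rangle_{T_i}<\frac15+\frac59<\frac45$. Now (8) gives $|T_i|\le70\,\mu(T_i)$, which completes the step.

Taking $i=r$ gives $|A\cap\mathrm{far}(z)|\le70\,\mu(A)$, and the lemma follows. □

We use the dominance theorem of Fan [1951]. It states that if $x,y$ are nonnegative vectors and, for every $k$, the sum of the $k$ largest entries of $x$ is at most that of $y$, then $\|x\|\le\|y\|$ in every symmetric norm.

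THEOREM 3. *There is an absolute constant $K$ such that, for every instance and every symmetric norm,*

$$\|c_{\mathcal A}\|\le K\|\ell\|\le K\min_{\mathcal C}\|c_{\mathcal C}\|.$$

PROOF. The second inequality follows from Observation 1. For the first, fix a set $W$ of $k\ge1$ objects, and let $\Lambda$ be the sum of the $k$ largest values of $\ell$. It suffices to prove that $\sum_{v\in W}c(v)\le K\Lambda$.

Let $\theta$ be the $k$th largest value of $\ell$. Call $u$ *heavy* if $\ell(u)>\theta$. For an output cluster $A$, let $\Lambda_A$ be the sum of $\ell(u)$ over its heavy objects. Then

$$\sum_{A\in\mathcal A}\Lambda_A\le\Lambda,\qquad\sum_{v\in W}\max\{\ell(v),\theta\}\le\Lambda.\tag{9}$$

For $v$ in an output cluster $A$, put $p(v)=|\mathrm{near}(v)\setminus A|$ and $q(v)=|\mathrm{far}(v)\cap A|$. A near object $u$ inside $A$, or a far object $u$ outside $A$, contributes exactly $\varphi(X_{uv})$ to $c(v)$. Every other object contributes at most one. By (5),

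$$c(v)\le21\,\ell(v)+p(v)+q(v).\tag{10}$$

Let $M=240000$. Call $v$ *$p$-bad* if $p(v)>M\max\{\ell(v),\theta\}$, and define *$q$-bad* in the same way. Fix an output cluster $A$. We show that the sum of $p$ over its $p$-bad objects and the sum of $q$ over its $q$-bad objects are each at most $M\Lambda_A$.

**Near objects that are separated:** If $z\in A$ is $p$-bad, then $A$ is not its home. Otherwise no other cluster would be a home of $z$, and we would have $p(z)\le400\,|\mathrm{mid}(z)|\le8000\,\ell(z)$.

We divide the $p$-bad objects of $A$ into groups. Repeatedly choose a remaining one, $z$, with the largest value of $p$, and remove all the remaining ones that lie in $\mathrm{near}(z)$. The sum of $p$ over this group is at most

$$|A\cap\mathrm{near}(z)|\,p(z)\le400\,|A\cap\mathrm{mid}(z)|\,p(z).$$

By (5), $|\mathrm{core}(z)|\ge p(z)-40\,\ell(z)\ge p(z)/2$. By (6), every $u\in\mathrm{mid}(z)$ then satisfies

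$$\sum_{w\in\mathrm{core}(z)}\varphi(X_{uw})\ge p(z)/80>\theta.$$

In particular, $u$ is heavy. The sum of $p$ over the group is therefore at most

$$32000\sum_{u\in A\text{ heavy}}\ \sum_{w\in\mathrm{core}(z)}\varphi(X_{uw}).$$

The chosen objects $z$ are more than $1/20$ apart, so their cores are disjoint. Summing over the groups gives at most $32000\,\Lambda_A$.

**Far objects that are joined:** Suppose that $A$ contains a $q$-bad object $v$. Then $|A|>M\max\{\ell(v),\theta\}$. The cluster $A$ is not the home of $v$, since Lemma 4 and (5) would give $q(v)\le1420\,\ell(v)$. Hence every $q$-bad $v\in A$ satisfies

$$|A\setminus\mathrm{far}(v)|\le401\,|\mathrm{mid}(v)|\le8020\,\ell(v)<|A|/2.\tag{11}$$

Let $z\in A$ minimize $X(z,A)$. There are two cases.

—Suppose that $X(z,A)\ge12/M$. We apply Theorem 1 to the merges inside $A$ and use $\rho(1/2)<6$:

$$\sum_{u\in A}\ell(u)\ge\frac16\sum_{(u,w)\in A\times A}X_{uw}\ge\frac{2|A|^2}M.$$

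The objects that are not heavy contribute at most $\theta|A|\le|A|^2/M$ to the left side. Therefore $\sum_{v\in A}q(v)\le|A|^2\le M\Lambda_A$.

—Suppose that $X(z,A)<12/M=1/20000$. By Markov's inequality, $|A\setminus\mathrm{core}(z)|\le|A|/500$, so $A$ is the home of $z$. An object of $\mathrm{near}(z)$ is within distance $3/40$ of all of $\mathrm{core}(z)$. By (11), no $q$-bad object of $A$ lies in $\mathrm{near}(z)$. By Lemma 4, the sum of $q$ over the $q$-bad objects of $A$ is at most $71\,|A\cap\mathrm{mid}(z)|\,|A|$. By (6), every $u\in\mathrm{mid}(z)$ has $\ell(u)\ge|A|/80>\theta$. The sum is therefore at most $5680\,\Lambda_A$.

**Combining the bounds:** By (9), the objects of $W$ that are not $p$-bad contribute at most $M\Lambda$ to $\sum_{v\in W}p(v)$, and so do the $p$-bad objects. The same holds for $q$. Now (10) gives the theorem with $K=21+4M<10^6$. □

### 5.3 Lower bounds for AGGLOMERATIVE

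THEOREM 4. *For the objective $d$ and any rule for breaking ties, the approximation ratio of AGGLOMERATIVE is at least $7/4$. On aggregation instances it is at least $13/8$.*

PROOF. Fix $k\ge2$, and let $D=7k-1$ and $r_j=2k+2j$. The instance consists of a set $Q$ of $N$ coincident objects, a set $B$ of $k$ coincident objects, and objects $s_0,\dots,s_{k-1}$. The distances are

$$X(Q,B)=\frac{2k}D,\qquad X(s_j,B)=\frac{r_j}D,\qquad X(s_j,Q)=\frac{2k+r_j}D,\qquad X_{s_is_j}=\frac{r_i}D\quad(i<j).$$

All are at most one. The nonzero distances outside $Q$ lie in $[2k/D,4k/D]$, and distances from $Q$ are distances from $B$ increased by $2k/D$. Hence the triangle inequality holds.

The algorithm first forms $Q$ and $B$. Let $A_j=B\cup\{s_0,\dots,s_{j-1}\}$ and $\sigma_j=\sum_{i<j}r_i$. Let $\mathcal P_j$ be the clustering that consists of $Q$, $A_j$, and singletons. For $j\le l<k$,

$$X(A_j,Q)=X(s_j,A_j)=\frac{kr_j+\sigma_j}{(k+j)D}\le\frac{r_j}D,\qquad X(s_l,A_j)=\frac{kr_l+\sigma_j}{(k+j)D}.$$

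All other distances between clusters of $\mathcal P_j$ are at least $r_j/D$. So $A_j$ and $\{s_j\}$ are a closest pair. The value $X(A_j,Q)$ increases strictly with $j$. Since $\sigma_k=3k^2-k$, it equals $1/2$ for $j=k$. Thus one possible run outputs $\{Q,A_k\}$, at cost at least $Nk$.

The clustering that consists of $Q\cup B$ and singletons costs

$$N\Big(\frac{2k^2}D+k-\frac{2k^2+\sigma_k}D\Big)+O(k^2)=\frac{4k^2N}D+O(k^2).$$

As $N\to\infty$, the ratio of the two costs tends to $D/(4k)=\frac74-\frac1{4k}$.

To remove the ties, let $Y$ be the aggregation instance defined by $\mathcal P_1,\dots,\mathcal P_k$. We have $Y(s_j,A_j)=j/k$, while every other pair of clusters of $\mathcal P_j$ has $Y$-distance at least $(j+1)/k$. For small rational $\varepsilon>0$, the merges above are therefore forced on the instance $(1-\varepsilon)X+\varepsilon Y$, and the final distance exceeds $1/2$. Letting $\varepsilon\to0$, then $N\to\infty$, and then $k\to\infty$ proves the first claim.

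For $k=2$ the limiting ratio is $13/8$, and $X$ is the aggregation instance of the following 13 clusterings. Two are equal to $\{V\}$. Each of the others splits one set from its complement: $Q$ four times, $\{s_0,s_1\}$ three times, $\{s_0\}$ once, and $\{s_1\}$ three times. A rational convex combination of aggregation instances is an aggregation instance, so the second claim follows. □

Next we show that the growth of the bound in Theorem 2 for $\lambda>1/2$ is unavoidable.

THEOREM 5. *For $\lambda>1/2$, the approximation ratio of AGGLOMERATIVE with price $\lambda$ is at least $\lambda/(1-\lambda)$, even on aggregation instances.*

PROOF. Arrange the objects in $r\ge1/(1-\lambda)$ rows and $N$ columns, and fix a small rational $\varepsilon>0$. A fraction $\frac12+\varepsilon$ of the inputs cluster by column, and the rest cluster by row. Two objects are at distance $\frac12-\varepsilon$ if they share a column, $\frac12+\varepsilon$ if they share a row, and $1$ otherwise.

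The algorithm first forms the columns. Their average distances are $1-(\frac12-\varepsilon)/r\ge\lambda$, so it stops, at cost at least $\lambda(\frac12-\varepsilon)r\binom N2$. Clustering by row costs $(1-\lambda)(\frac12+\varepsilon)r\binom N2+O(Nr^2)$. Let $N\to\infty$ and then $\varepsilon\to0$. □

### 5.4 The FURTHEST and LOCALSEARCH algorithms

THEOREM 6. *For every odd $m\ge5$, FURTHEST has approximation ratio at least $(m-3)/3$ on aggregation instances with $m$ clusterings. The same holds for LOCALSEARCH started from $\{V\}$.*

PROOF. Write $m=2k+3$. Let $V=O_1\cup O_2\cup\{y,z\}$, where $|O_1|=|O_2|=N\ge m$. The input consists of $k$ copies of $\{O_1\cup\{z\},O_2\cup\{y\}\}$, $k$ copies of $\{O_1\cup\{y\},O_2\cup\{z\}\}$, one copy of $\{\{y\},V\setminus\{y\}\}$, and two copies of $\{V\}$. Thus

$$X(O_1,O_2)=\frac{2k}m,\qquad X(z,O_i)=\frac km,\qquad X(y,O_i)=\frac{k+1}m,\qquad X_{yz}=\frac{2k+1}m.$$

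Moving an object $v$ from the cluster $V$ to a singleton changes the cost by $\sum_{u\ne v}(1-2X_{uv})$. For $v=y$, $v=z$ and $v\in O_i$, this change is respectively

$$\frac{2N-2k+1}m,\qquad\frac{6N-2k+1}m,\qquad\frac{6N+4}m-1.$$

All three are positive, so LOCALSEARCH makes no move. FURTHEST chooses $y$ and $z$ as centers and assigns every other object to $z$. This increases the cost, so it also returns $\{V\}$.

The cost of $\{V\}$ is at least $2kN^2/m$, while the first input clustering costs $3N^2/m+O(N)$. As $N\to\infty$, the ratio tends to $2k/3=(m-3)/3$. □

When LOCALSEARCH is started from the output of AGGLOMERATIVE, it inherits the guarantee of Theorem 2.

## 6. RELATED WORK

The closest result is Theorem 3 of Gionis et al. [2007]. It bounds the ratio of AGGLOMERATIVE by $c/(1-c)$ when all distances other than $0$ and $1$ lie between $1-c$ and $c$, which gives $m-1$ for aggregation instances. Our treatment of high merges follows their idea that distances bounded away from zero are harmless. We apply it to distances between intermediate clusters, where it needs no assumption on the input. The lower bound of Observation 1 is the benchmark used in their experiments. Their bound remains the better one for $m\le6$.

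Algorithms designed for these objectives achieve smaller ratios. For clustering aggregation, Ailon et al. [2008] obtained $11/7$ combinatorially and $4/3$ by linear programming, and Azgor et al. [2026] obtained $1.21+\varepsilon$. For distances that obey the triangle inequality, Ostovari and Zarei [2025] gave a combinatorial $1.6$-approximation, and Chawla et al. [2015] gave a $1.5$-approximation. Chawla et al. also gave a reduction to unweighted correlation clustering, for which García-Soriano and Schohn [2026] reach $1.387$. Theorem 4 shows that AGGLOMERATIVE cannot match any of these ratios in the worst case.

Average linkage has been analyzed for other objectives. It has constant ratios for maximization objectives defined on the whole hierarchy [Cohen-Addad et al. 2019; Moseley and Wang 2023], but in the worst case it does no better on them than a random hierarchy [Charikar et al. 2019]. The row-and-column instance of Theorem 5 is of the same kind as the examples of Charikar et al. For the maximum cluster radius, its ratio is unbounded [Dasgupta and Long 2005]. Laber and Batista [2024] study its cohesion and separation in metric spaces. The first step of our Lemma 1 is a version of their observation that average distances within clusters do not exceed those between clusters. They also show that the diameter of a cluster can exceed its merge heights by a nearly logarithmic factor, so Theorem 1 cannot be obtained by bounding diameters.

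Per-object costs were introduced into correlation clustering by Puleo and Milenkovic [2016]. Charikar et al. [2017] gave a rounding procedure with a guarantee for each object, and Davies et al. [2024] designed an algorithm that approximates all $\ell_p$-norms at once on unweighted instances. Theorem 3 shows that on metric instances unmodified average linkage already has such a simultaneous guarantee. Its proof uses almost perfect clusters, in the spirit of Bansal et al. [2004].

Two ideas in Section 5.1 come from analysis and probability. Descending a tree until an average crosses a threshold is the stopping argument familiar from the inequality of John and Nirenberg [1961]. The functions $L_a$, which are affine in the current average with coefficients that depend on a monotone parameter, are modeled on the martingales of Azéma and Yor [1979].

## 7. CONCLUDING REMARKS

We showed that the worst-case ratio of agglomerative clustering aggregation stays bounded as the number of input clusterings grows. The reason is a reverse Jensen inequality, which holds for any two clusters that coexist in a run of average linkage on a metric. The guarantee extends to unequal prices, to inexact merges, and to all symmetric norms of the per-object costs.

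We did not determine the exact ratio for the objective $d$, which lies between $7/4$ and $3+2\sqrt2$. It would be interesting to know whether it is at most $2$. The constant in Theorem 3 is large, and we made no attempt to optimize it.
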